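# Quasi-Polynomial Mixing for the Multigraph Configuration Model with Prescribed Color Assortativity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polaris null model of Preti, Riondato, Gionis, and De Francisci Morales consists of the colored multigraphs with a given degree sequence and a given Joint Color Matrix (JCM). Its authors prove that JCM-preserving double edge swaps connect this ensemble, so that their Markov chains converge. They give no bound on the number of steps required.

We prove such a bound for every degree sequence and every JCM. With $m$ edges, $k$ colors, and the uniform target distribution, the lazy versions of both Polaris algorithms mix in $\exp(O(k^2\log^3 m))$ steps from any starting state. The bound is quasi-polynomial whenever $k$ is polylogarithmic in $m$. To our knowledge, no subexponential bound for all degree sequences was known even for one color. The proof writes the uniform distribution as a mixture of weighted configuration models and shows that the mixing density is close to a log-concave one.

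## 1 Introduction

Studies of polarization often ask whether a feature of a network is explained by how active its members are and by how often members of different groups interact. The null model of Preti et al. [23] is designed for this question. It fixes the degree of each vertex and the number of edges between each pair of colors, and randomizes everything else.

Samples are produced by repeatedly swapping the endpoints of two edges. The main structural theorem of [23] says that the swaps which preserve the JCM connect the whole ensemble. Connectivity, however, does not exclude two large regions joined by exponentially few swaps. A test based on a run of any feasible length could then be wrong.

The main contribution of this work is to exclude such bottlenecks when there are few colors, as is usual in the study of polarization. We strengthen connectivity to a Poincaré inequality with constant $\exp(O(k^2\log^3 m))$ (Theorem 4.1), and deduce a mixing bound for the algorithms Polaris-B and Polaris-C (Corollary 4.2). Hubs, self-loops, large multiplicities, and zero entries of the JCM are all allowed.

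The bound is not polynomial, and it does not justify the $m\log m$ steps used in practice.

## 2 Related Work

Double edge swaps are the standard tool for sampling multigraphs with fixed degrees [12]. For colored multigraphs, connectivity is proved in [23] and, in the language of Markov bases, by Almendra-Hernández, De Loera, and Petrović [1]. Chodrow [6] points out the scarcity of mixing bounds for the uniform distribution on multigraphs. That distribution differs from random stub matching by the factor $\prod_e x_e!$, where $x_e$ is the multiplicity of $e$, and by a factor 2 per loop. This reweighting is the source of the difficulty.

For *simple* graphs, polynomial mixing is now known for every degree sequence, by Fu, Qin, and Wang [13] in the bipartite case and by OpenAI [20] in general. Amanatidis and Kleer [2] treat joint degree matrices with two degree classes. For *bipartite* multigraphs, that is, contingency tables, there are polynomial-time algorithms for arbitrary margins [5, 21]. These results do not cover non-bipartite multigraphs, with or without a JCM.

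The closest work in technique is that of Barvinok [3] and of Barvinok, Luria, Samorodnitsky, and Yong [4]. They write the number of contingency tables as an expected permanent with exponential weights, and compare the integrand with a log-concave function. In [4] this gives a quasi-polynomial counting algorithm for "smooth" margins. We borrow both ideas. The additional work here is to dispense with smoothness, to handle non-bipartite graphs and the JCM, and to pass from the integral to the swap chain.

We also use the canonical paths of Jerrum and Sinclair [17], and the random-order entropy method of Radhakrishnan [24] in the form developed by Cuckler and Kahn [7]. Cutting alternating cycles to meet several linear constraints at once is an idea from multi-budget matching [15]. Our final induction is in the spirit of Lu and Yau [19].

## 3 Preliminaries

A *colored multigraph* $G$ has a vertex set $V$, a coloring $\lambda:V\to\mathcal L$, and a multiplicity $x_e=x_{uv}\in\mathbb N$ for each unordered pair $e=uv$. Loops $uu$ are allowed, and the degree of $u$ is $d_u=2x_{uu}+\sum_{v\ne u}x_{uv}$.

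Let $k=|\mathcal L|$ and $q=k(k+1)/2$. We regard the *Joint Color Matrix* as the vector $J\in\mathbb N^q$ that counts the edges of each unordered pair of colors. Distances between such vectors are in the $\ell_1$ norm.

### 3.1 The Null Model

Let the observed multigraph have $m\ge2$ edges, and put $L=\ln(2m)$. Isolated vertices and unused colors are always discarded. Hence $k\le |V|\le 2m$, and there are at most $3m^2$ vertex pairs.

The ensemble $\mathcal Z$ is the set of multigraphs with the observed degrees and JCM. A *JCM-preserving double edge swap* (JDES) replaces two edges $uv,u'v'$ with $\lambda(u)=\lambda(u')$ by $u'v,uv'$. We write $G\sim G'$ if $G\ne G'$ and a JDES transforms $G$ into $G'$. Each multigraph has at most $m(m-1)$ neighbors.

The proof also involves smaller ensembles. An *instance* is any nonempty ensemble with at most $m$ edges and at most $k$ colors. The values of $m$, $k$, and $L$ stay fixed throughout, and all implicit constants are absolute.

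### 3.2 Markov Chains and Mixing

For $f:\mathcal Z\to\mathbb R$, define
$$\Gamma_f(G)=\sum_{G'\sim G}\big(f(G)-f(G')\big)^2,\qquad \mathcal D(f)=\frac1{|\mathcal Z|}\sum_{G\in\mathcal Z}\Gamma_f(G).$$
We write $\operatorname{Var}f$ for the variance under the uniform distribution, and $\mathsf H$ for entropy in natural units.

Polaris-B and Polaris-C are Metropolis–Hastings chains on $\mathcal Z$ with a chosen target distribution $\pi$ [23]. Both propose each neighbor of the current state with probability at least $1/(km^2)$. Indeed, it suffices to draw the right two edges and the right swap, and, for Polaris-C, a color that the two edges share. The *lazy* version of a chain skips each step with probability $1/2$.

## 4 A Mixing Bound for Every Degree Sequence and JCM

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every degree sequence and JCM with $m$ edges and $k$ colors, and every $f:\mathcal Z\to\mathbb R$,*
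$$\operatorname{Var}f\le \exp(Ck^2L^3)\,\mathcal D(f).$$

Applied to the indicator of a set $A$ with $|A|\le|\mathcal Z|/2$, the theorem gives at least $|A|\exp(-Ck^2L^3)/4$ neighboring pairs between $A$ and its complement. The connectivity theorem of [23] gives one such pair.

**Corollary 4.2.** *Let $r=\max\pi/\min\pi$, so that $r=1$ for the uniform distribution, and let $0<\varepsilon<1$. From any starting state, the lazy versions of Polaris-B and Polaris-C are within total variation distance $\varepsilon$ of $\pi$ after*
$$r\,\ln(2r/\varepsilon)\,\exp\big(O(k^2L^3)\big)$$
*steps.*

The rest of this section gives the steps of the argument, each of which holds for every instance. Full proofs are in Appendix A.

### 4.1 Random edge weights

Give each vertex $u$ a set of $d_u$ *stubs* of color $\lambda(u)$, and let $N\le2m$ be the total number of stubs. A *matching* always means a perfect matching of the stubs. A matching $M$ determines a multigraph $G(M)$ with JCM $J(M)$. Let $\mathcal M=\{M:J(M)=J\}$.

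Let $w=(w_e)$ be positive weights on the vertex pairs. Put $\gamma_{uv}=w_{uv}$ for $u\ne v$ and $\gamma_{uu}=2w_{uu}$. For stubs $a$ of $u$ and $b$ of $v$, put $\gamma_{ab}=\gamma_{uv}$. Define
$$\gamma(M)=\prod_{ab\in M}\gamma_{ab},\qquad \Xi_K(w)=\sum_{M:\,J(M)=K}\gamma(M),\qquad \Xi=\Xi_J .$$

Consider the following experiment.

1. Draw $G$ uniformly from $\mathcal Z$.
2. Draw the $w_e$ independently, with densities $t^{x_e}e^{-t}/x_e!$.
3. Draw $M$ uniformly among the matchings with $G(M)=G$.

Exactly $\prod_u d_u!\big/\big(\prod_e x_e!\prod_u2^{x_{uu}}\big)$ matchings yield $G$. Therefore $w$ has density proportional to $e^{-\sum_e w_e}\,\Xi(w)$. Given $w$, the law of $M$ is $\nu_w(M)=\gamma(M)/\Xi(w)$ on $\mathcal M$.

Let $\delta=m^{-22}$, and let $B$ be the box in which every weight lies in $[m^{-30},m^{30}]$. Each density above is at most 1 and has mean at most $m+1$, so $\Pr(w\notin B)\le\delta/4$.

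### 4.2 Mixing for fixed weights

**Lemma 4.3.** *For every $w\in B$ and every $f$,*
$$\operatorname{Var}(f(G)\mid w)\le e^{O(k^2L^2)}\,\mathbb E[\Gamma_f(G)\mid w].$$

The proof moves from one matching to another along their alternating cycles. A necklace-splitting theorem lets it keep the JCM almost fixed while cutting the cycles in only $O(k^2L)$ places.

### 4.3 The weights are almost log-concave

Let $\mathcal P$ be the set of $N\times N$ matrices $P$, indexed by stubs, such that:

- $P$ is symmetric and doubly stochastic, with zero diagonal;
- summing $P_{ab}$ over the unordered stub pairs of each color pair gives $J$;
- $\|P\|^2:=\sum_{a,b}P_{ab}^2\le C_1k^2L$, where $C_1$ is a sufficiently large absolute constant.

Define
$$F(P,w)=\sum_{\{a,b\}}P_{ab}\ln\frac{\gamma_{ab}}{P_{ab}}-\frac N2,\qquad F^*(w)=\max_{P\in\mathcal P}F(P,w).$$
The set $\mathcal P$ is convex and compact, and $F$ is jointly concave. Hence $F^*$ is concave.

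**Lemma 4.4.** *The set $\mathcal P$ is nonempty. There is a set $B^\circ\subseteq B$ with $\Pr(w\notin B^\circ)\le\delta$ on which $\ln\Xi(w)\le F^*(w)+O(k^2L^2)$.*

The proof shows that, for typical weights, few stubs have a predictable partner. This step replaces the smoothness assumption of [4].

**Lemma 4.5.** *For every $w\in B$, we have $\ln\Xi(w)\ge F^*(w)-O(k^2L^3)$.*

The proof obtains a random permutation of high entropy from the van der Waerden bound. It shows that the permutation has few cycles, and can therefore be split into two matchings at small cost.

### 4.4 Removing the exceptional weights

The three lemmas give a Poincaré inequality outside an event of probability $\delta$.

**Proposition 4.6.** *There is $Q=\exp(O(k^2L^3))$ such that, for every instance and every $f$, some constant $c$ satisfies*
$$\mathbb E\big[(f(G)-c)^2\,\mathbf 1\{w\in B^\circ\}\big]\le Q\,\mathcal D(f).$$

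The multigraphs that contain $l$ copies of a given edge form, after those copies are deleted, a smaller instance. An induction over these instances removes the exceptional event and proves Theorem 4.1.

## 5 Conclusion

We showed that the Polaris chains sample uniformly in quasi-polynomial time for all degree sequences and JCMs, provided that the number of colors is polylogarithmic. Two questions remain open. The first is whether the mixing time is polynomial for fixed $k$. The second is whether the exponential dependence on $k$ can be removed.

## 6 Ethical Considerations

This work is mathematical and uses no data. Its guarantees are asymptotic, and should not be cited as evidence that a particular short run has converged.

## A Supplementary Material

### A.1 Classical Facts

**Fact 1** (Hobby–Rice [14]). *Given $s$ integrable functions on an interval, one can cut the interval at no more than $s$ points and divide the pieces into two classes so that each function has the same integral on both classes.*

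**Fact 2** ([22, 10]). *If $\psi$ is positive and log-concave on a bounded convex domain of diameter $D$, then every Lipschitz function $g$ satisfies $\min_c\int(g-c)^2\psi\le D^2\int|\nabla g|^2\psi$.*

**Fact 3.** *For every doubly stochastic $N\times N$ matrix $P$, there is a random permutation $\sigma$ with $\Pr(\sigma(a)=b)=P_{ab}$ and $\mathsf H(\sigma)\ge \mathsf H(P)-N$. Here $\mathsf H(P)=\sum_{a,b}P_{ab}\ln(1/P_{ab})$.*

This is the dual form of the van der Waerden bound $\operatorname{per}S\ge N!/N^N\ge e^{-N}$ for doubly stochastic $S$ [8, 9]. By convex duality, the largest entropy with marginals $P$ is $\inf_\theta\{\ln\operatorname{per}(e^{\theta_{ab}})-\langle\theta,P\rangle\}$. Write $e^{\theta_{ab}}=\alpha_aS_{ab}\beta_b$ with $S$ doubly stochastic [16]. The expression in braces is then $\ln\operatorname{per}S-\sum P_{ab}\ln S_{ab}$, which is at least $-N+\mathsf H(P)$.

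**Fact 4.** *Let $u,u'$ have the same color. Replacing $d_u,d_{u'}$ by two integers that lie between them and have the same sum does not decrease the number of multigraphs with given degrees and JCM.*

Indeed, these numbers are the weight multiplicities of
$$\bigotimes_{\ell<\ell'}\operatorname{Sym}^{J_{\ell\ell'}}(\mathbb C^{V_\ell}\otimes\mathbb C^{V_{\ell'}})\otimes\bigotimes_\ell\operatorname{Sym}^{J_{\ell\ell}}(\operatorname{Sym}^2\mathbb C^{V_\ell}),$$
where $V_\ell$ is the set of vertices of color $\ell$. Apply the symmetry and unimodality of $\mathfrak{sl}_2$ weight multiplicities [11, Lecture 11] to the copy of $\mathfrak{sl}_2$ acting on $u,u'$.

### A.2 Missing Proofs

#### Fixed weights

The *distance* between two matchings is $|M\setminus M'|$. There are $e^{O(sL)}$ matchings within distance $s$ of a given one. For $w\in B$, their weights differ from its weight by a factor $e^{O(sL)}$. Call $K\in\mathbb N^q$ *feasible* if it is the JCM of some matching.

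**Lemma A.1.**

(i) *For every matching $M$ and every feasible $K$, some matching with JCM $K$ is within distance $\|J(M)-K\|$ of $M$.*

(ii) *Two members of $\mathcal M$ at distance $s$ are joined by at most $2s$ transpositions of stubs of equal color. Each transposition either leaves the multigraph unchanged or performs a JDES.*

*Proof.* For (i), delete the surplus edges of each color pair. The JCMs $J(M)$ and $K$ use equally many stubs of each color. So the freed stubs have exactly the colors needed to form the missing edges.

For (ii), pair the edges of $M\setminus M'$ with edges of $M'\setminus M$ having the same colors. This defines a color-preserving permutation of $2s$ stubs that sends $M$ to $M'$. Factor it into transpositions within colors. The last assertion is the definition of a JDES. ∎

**Lemma A.2.** *Put $t=qL$. To each ordered pair $(M,M')$ of matchings one can assign matchings $M_i,M_i'$, for $0\le i\le N$, with the following properties.*

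(a) *$M_0=M$, $M_N=M'$, and consecutive $M_i$ are at distance $O(t)$.*

(b) *$J(M_i)$ is within $O(t)$ of $(1-\frac iN)J(M)+\frac iNJ(M')$. The same holds for $J(M_i')$ with the two coefficients exchanged.*

(c) *$\gamma(M)\gamma(M')\le e^{O(tL)}\gamma(M_i)\gamma(M_i')$ for all $w\in B$.*

(d) *Any given pair of matchings equals $(M_i,M_i')$ for at most $e^{O(tL)}$ triples $(M,M',i)$.*

*Proof.* The multiset union $M+M'$ is a disjoint union of cycles, with common edges counted as 2-cycles. List the stubs cycle by cycle, following each cycle, by a rule that depends only on this union. A set $I$ of stubs *has $s$ cuts* if membership in $I$ changes $s$ times along the list. At most $2s$ edges of the union then cross from $I$ to its complement.

Let $M_I$ consist of the edges of $M'$ inside $I$, the edges of $M$ inside $I^c$, and $O(s)$ *filler* edges that match the remaining stubs by a fixed rule. Then $M_I+M_{I^c}$ differs from $M+M'$ in $O(s)$ edges.

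We can recover $(M,M')$ from $(M_I,M_{I^c})$ and the following data:

- the fillers;
- the crossing edges, each with the matching it came from;
- the positions of the cuts, and whether the first stub lies in $I$.

The first two items recover the union, and hence the list. The third recovers $I$, and hence the origin of every other edge. The data take $e^{O((s+1)L)}$ values.

For a stub $a$, let $\beta(a)\in\mathbb R^q$ be half the unit vector of the color pair of its $M'$-edge, minus half the unit vector of the color pair of its $M$-edge. Then
$$J(M_I)=J(M)+\sum_{a\in I}\beta(a)+O(s).$$
Let $\bar\beta$ be $\beta$ minus its average over all stubs. Thus $\|\bar\beta(a)\|\le2$, and $\bar\beta$ sums to zero.

Given a sublist, treat its stubs as consecutive unit intervals. Apply Fact 1 to the $q$ coordinates of $\bar\beta$ and to the constant function, and assign each stub to the class of its initial segment. This divides the sublist in two, using at most $q+1$ cuts. Each part has half the size and half the $\bar\beta$-sum, up to errors $O(q)$.

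Recurse to depth $h=\lceil\log_2N\rceil$. Inherited errors are halved at each level. So every node of the recursion has $\bar\beta$-sum of norm $O(q)$, and every leaf has $O(q)$ stubs.

Order the stubs leaf by leaf, and let $I_i$ consist of the first $i$ stubs. This set is the union of part of one leaf and at most $h$ siblings of nodes on the path to that leaf. Its $\bar\beta$-sum therefore has norm $O(t)$.

Consider the at most $h(q+1)$ cuts made along this path. Two stubs that none of these cuts separates either lie in the same sibling or both lie in the leaf. Hence $I_i$ has $O(t)$ cuts. The matchings $M_i=M_{I_i}$ and $M'_i=M_{I_i^c}$ satisfy (a)–(d). ∎

*Proof of Lemma 4.3.* For $M,M'\in\mathcal M$, the JCMs of all $M_i$ and $M'_i$ are within $O(t)$ of $J$. Replace each of these matchings by a member of $\mathcal M$ at distance $O(t)$, using Lemma A.1(i). Join the consecutive replacements of the $M_i$ using Lemma A.1(ii), and erase loops. This gives a path from $M$ to $M'$ in $\mathcal M$, of length $O(Nt)$. By Cauchy–Schwarz,
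$$\big(f(G(M))-f(G(M'))\big)^2\le O(Nt)\sum_{Y\text{ on the path}}\Gamma_f(G(Y)).$$

Each $Y$ on the path is within distance $O(t)$ of some $M_i$. Let $Y'\in\mathcal M$ be the replacement of $M_i'$. By (c),
$$\nu_w(M)\nu_w(M')\le e^{O(tL)}\nu_w(Y)\nu_w(Y').$$
By (d), each pair $(Y,Y')$ arises from at most $e^{O(tL)}$ pairs $(M,M')$. Summing over $Y'$ shows that the pairs whose paths visit $Y$ have total weight at most $e^{O(tL)}\nu_w(Y)$. Now average the Cauchy–Schwarz bound over independent $M,M'$ with law $\nu_w$, and use $tL=O(k^2L^2)$. ∎

#### The upper bound

We use two elementary estimates. For $0<p\le1$,
$$\int_0^1\ln(p+s)\,ds\le-1+p\Big(2+\ln\frac1p\Big).\tag{1}$$
A doubly stochastic $P$ has $\|P\|^2\ge1$, so Jensen's inequality gives
$$\sum_{a,b}P_{ab}^2\ln\frac1{P_{ab}}\le\|P\|^2\ln\frac N{\|P\|^2}\le\|P\|^2L.\tag{2}$$

**Lemma A.3.** *A random matching with marginals $P_{ab}=\Pr(ab\in M)$ satisfies*
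$$\mathsf H(M)\le\sum_{\{a,b\}}P_{ab}\ln\frac1{P_{ab}}-\frac N2+O(\|P\|^2L).$$

*Proof.* Give the stubs independent uniform labels $T_a\in[0,1]$, and process them in decreasing order of label. If $a$ is still unmatched at its turn, reveal its partner $M(a)$. Predict partner $b$ with probability $P_{ab}/R_a$, where $R_a$ is the sum of $P_{ab}$ over the unmatched stubs $b$. The entropy is at most the expected sum of $\ln(R_a/P_{aM(a)})$ over these turns.

Condition on $M$ and on $T_a=s$. The stub $a$ is unmatched at its turn with probability $s$. Given that it is, each stub other than $a$ and $M(a)$ is unmatched with probability $s^2$. By Jensen's inequality, the terms $\ln R_a$ contribute at most
$$\sum_a\mathbb E\int_0^1s\ln\big(P_{aM(a)}+s^2\big)\,ds=\frac12\sum_a\mathbb E\int_0^1\ln\big(P_{aM(a)}+s\big)\,ds .$$
Apply (1) and (2). ∎

We bound $\|P\|^2$ through two statistics. The first accounts for loops and multiple edges:
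$$\Phi_1(G)=\sum_{\{u,v\}:\,u\ne v}\frac{\binom{x_{uv}}2}{d_ud_v}+\sum_u\frac{x_{uu}}{d_u}.$$

**Lemma A.4.** *With probability at least $1-\delta/8$, we have $\Phi_1=O(kL)$.*

*Proof.* Since $x_{uv}\le d_v$, the terms involving any one vertex sum to at most $1/2$.

Order each color class by nonincreasing degree. Suppose that $u$ has position $i\ge3$, and that $u'$ precedes it. Let $v\notin\{u,u'\}$ and $l,l'\ge1$. Deleting the prescribed edges and applying Fact 4 gives
$$\Pr(x_{uv}\ge l+l')\le\Pr(x_{uv}\ge l,\ x_{u'v}\ge l'),\qquad \Pr(x_{uu}\ge l)\le\Pr(x_{uu'}\ge l).$$
Summing over $l,l'$ yields $\mathbb E\binom{x_{uv}}2\le\mathbb E[x_{uv}x_{u'v}]$ and $\mathbb E x_{uu}\le\mathbb E x_{uu'}$. Summing over the admissible $u'$ then yields
$$(i-2)\,\mathbb E\binom{x_{uv}}2\le d_v\,\mathbb Ex_{uv},\qquad (i-1)\,\mathbb Ex_{uu}\le d_u .$$
The terms involving $u$ thus have mean at most $2/(i-2)$. Hence $\mathbb E\Phi_1\le b$ in every instance, for some $b=O(kL)$.

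The statistic $\Phi_1$ is a nonnegative combination of indicators $\mathbf 1\{x_e\ge l\}$. A product of at most $j$ such indicators is the event that $G$ contains some multigraph $Y$ touching at most $2j$ vertices. Given this event, $G-Y$ is uniform on an instance.

The terms of $\Phi_1(G)$ that touch $Y$ sum to at most $j$. All other terms also appear in $\Phi_1(G-Y)$. The conditional mean of $\Phi_1(G)$ is therefore at most $b+j$. Expanding one factor at a time gives $\mathbb E\Phi_1^j\le(b+j)^j$. Apply Markov's inequality with $j$ a sufficiently large multiple of $L$. ∎

The second statistic accounts for *single* edges, meaning non-loop pairs with $x_e=1$. Order the vertices so that each color class is consecutive, and write single edges as $e=(u,v)$ with $u<v$. A *block* is the set of single edges with a given color pair. For $e=(u,v)$ and $e'=(u',v')$ in the same block, put
$$\rho(e,e')=\frac{\gamma_{uv'}\gamma_{u'v}}{\gamma_{uv}\gamma_{u'v'}},\qquad S_e=\sum_{e'}\rho(e,e'),\qquad \Phi_2(G,w)=\sum_{e\text{ single}}\frac1{S_e}.$$
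The sum defining $S_e$ runs over the block of $e$, including $e$ itself. Note that $\rho(e,e')=1$ if $u=u'$ or $v=v'$.

**Lemma A.5.** *Given $G$ and the event $w\in B$, we have $\Phi_2=O(k^2L)$ with probability at least $1-\delta/8$.*

*Proof.* Under this conditioning the weights remain independent, and their densities are at most 2. Hence $\mathbb Ew_e^{-1/2}=O(1)$ and $\mathbb Ew_e^{-1}=O(L)$. For a single edge $e$ we also have $\mathbb Ew_e^{s}=O(1)$ for $0\le s\le2$.

Let $\Phi$ be the contribution of one block to $\Phi_2$, and let $U$ be any set of vertices. The edges with a common first endpoint contribute at most 1 in total, and so do those with a common second endpoint. Thus the edges that touch $U$ contribute at most $2|U|$.

Suppose that $h$ edges of the block avoid $U$. If $h<L$, they contribute at most $L$. Otherwise, Hölder's inequality gives $h^3\le\big(\sum\rho\big)\big(\sum\rho^{-1/2}\big)^2$, so they contribute at most
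$$h^{-3}\sum_{e,e',e''}\big(\rho(e,e')\rho(e,e'')\big)^{-1/2},\tag{3}$$
where all three edges avoid $U$.

Each summand is a constant of bounded size times a product of powers of the weights. Positive exponents occur only on single edges and are at most 2. For $e'\ne e$, the two pairs $uv'$ and $u'v$ are distinct, so every exponent is at least $-1$. Together with $e$, these two pairs determine $e'$. So at most one exponent equals $-1$ when $e'\ne e''$, and at most two do when $e'=e''$. The mean of (3) is therefore $O(L+L^2/h)=O(L)$.

We have shown that $\Phi\le2|U|+\sum_iy_i$ for every $U$. Here $y_i\ge0$ depends only on the weights inside a set of at most six vertices disjoint from $U$, and $\sum_i\mathbb Ey_i\le b$ for some $b=O(L)$.

Bound the factors of $\Phi^j$ one at a time, each time taking $U$ to be the set of vertices used by the terms already chosen. The chosen terms are independent and $|U|\le6j$, so $\mathbb E\Phi^j\le(12j+b)^j$. Markov's inequality with $j$ a sufficiently large multiple of $L$, followed by a union bound over the $q\le3m^2$ blocks, completes the proof. ∎

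*Proof of Lemma 4.4.* Call $(G,w)$ *good* if the bounds of Lemmas A.4 and A.5 hold. Let $B^\circ$ be the set of $w\in B$ with $\Pr(\text{good}\mid w)\ge1/2$. By Markov's inequality, $\Pr(w\notin B^\circ)\le\delta/4+\delta/2$.

Fix $w\in B^\circ$. Let $\nu^\circ$ be $\nu_w$ conditioned on goodness, with expectation $\mathbb E^\circ$ and marginals $P$. Write $P=P'+P''$, where $P''_{ab}$ is the probability that $ab\in M$ and $ab$ represents a single edge.

The law $\nu^\circ$ is invariant under permutations of the stubs of a vertex. For stubs $a$ of $u$ and $b$ of $v$, with $a\ne b$, it follows that
$$P'_{ab}=\frac{\mathbb E^\circ[x_{uv}\mathbf 1\{x_{uv}\ge2\}]}{d_ud_v}\quad(u\ne v),\qquad P'_{ab}=\frac{\mathbb E^\circ x_{uu}}{\binom{d_u}2}\le\frac1{d_u-1}\quad(u=v).$$
Jensen's inequality and the bound $x^2\le4\binom x2$ for $x\ge2$ give $\|P'\|^2\le8\,\mathbb E^\circ\Phi_1$.

Next fix stubs $a$ of $u$ and $b$ of $v$, with $u<v$. Let $A$ be the event that $ab\in M$ and $e=(u,v)$ is single. For $M\in A$ and another edge $e'$ in the block of $e$, represented by $a'b'$, replace $ab,a'b'$ by $ab',a'b$. For $e'=e$, leave $M$ unchanged.

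This map from pairs $(M,e')$ to $\mathcal M$ is injective, because the new partners of $a$ and $b$ identify $b'$ and $a'$. It multiplies the weight by $\rho(e,e')$. Hence $\mathbb E_{\nu_w}[\mathbf 1_AS_e]\le1$. Since $\nu^\circ\le2\nu_w$, Cauchy–Schwarz gives
$$(P''_{ab})^2\le\mathbb E^\circ[\mathbf 1_AS_e]\;\mathbb E^\circ[\mathbf 1_A/S_e]\le2\,\mathbb E^\circ[\mathbf 1_A/S_e].$$
Summing gives $\|P''\|^2\le4\,\mathbb E^\circ\Phi_2$.

Thus $\|P\|^2=O(k^2L)$, and $P\in\mathcal P$ when $C_1$ is large enough. The good matchings carry at least half of the total weight, so Lemma A.3 gives
$$\ln\Xi(w)\le\ln2+\mathsf H(\nu^\circ)+\mathbb E^\circ\ln\gamma(M)\le F(P,w)+O(k^2L^2).\qquad∎$$

#### The lower bound

**Lemma A.6.** *Let $P$ be doubly stochastic with zero diagonal, and let $\sigma$ be as in Fact 3. The expected number of cycles of $\sigma$ is $O(\|P\|^2L)$.*

*Proof.* Put $\Delta=\|P\|^2L$. Take independent uniform labels $T_a\in[0,1]$, and reveal the values $\sigma(a)$ in decreasing order of label. At the turn of $a$, call $b$ *available* if it is not yet a revealed value. Let $R_a$ be the sum of $P_{ab}$ over available $b$, and put $p_a(b)=P_{ab}/R_a$ for such $b$. Given $\sigma$ and $T_a=s$, each $b\ne\sigma(a)$ is available independently with probability $s$.

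*Step 1: the prediction $p_a$ is accurate.* Let $\kappa_a$ be the relative entropy, with respect to $p_a$, of the law of $\sigma(a)$ given all labels and the earlier values. By the chain rule, Jensen's inequality, (1), and (2),
$$\sum_a\mathbb E\kappa_a=\mathsf H(P)-\mathsf H(\sigma)+\sum_a\mathbb E\ln R_a\le N+\sum_a\mathbb E\int_0^1\ln\big(P_{a\sigma(a)}+s\big)\,ds=O(\Delta).$$
Let $g_a$ be any $[0,1]$-valued function determined by the labels and the earlier values. The variational inequality for relative entropy, together with $e^g\le1+2g$, yields
$$\mathbb E\sum_ag_a(\sigma(a))\le O(\Delta)+2\,\mathbb E\sum_{a,b}p_a(b)g_a(b).\tag{4}$$

Call the turn of $a$ *thin* if $R_a<T_a/2$. Put $z_a=\sum_bP_{ab}^2\ge1/N$. Given $T_a=s$, Chebyshev's inequality bounds the probability of a thin turn by $\min(1,4z_a/s)$. Integrating over $s$ shows that the expected number of thin turns is $O(\Delta)$.

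*Step 2: the last arc of a cycle.* The revealed arcs form cycles and directed paths, possibly of length zero. Each path starts at an available stub and ends at a stub whose value is unrevealed. At the turn of $a$, let $\mathrm{st}_a(c)$ be the start of the path ending at $c$. Let $\mathrm{en}_a(b)$ be the end of the path starting at $b$.

If the path ending at $a$ has an arc, let $a^*$ be the tail of its most recently revealed arc. Revealing that arc created exactly this path, so
$$a=\mathrm{en}_{a^*}(\sigma(a^*)),\qquad \mathrm{st}_a(a)=\mathrm{st}_{a^*}(a^*).\tag{5}$$
In particular, $a\mapsto a^*$ is injective.

Every cycle has at least two stubs. With probability $1/2$, its smallest label is at least half of its second smallest label. The number of cycles with this property is $\sum_ag_a(\sigma(a))$, where $g_a(b)$ indicates that $b=\mathrm{st}_a(a)$, that $a^*$ exists, and that $T_a\ge T_{a^*}/2$.

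Put $y_{ab}(s)=\min(1,4P_{ab}/s)$. At a turn that is not thin, $\sum_bp_a(b)g_a(b)$ is zero if $a^*$ does not exist, and is otherwise at most $y_{a,\mathrm{st}_a(a)}(T_{a^*})$. By (4) and (5), the expected number of cycles is at most
$$O(\Delta)+4\,\mathbb E\sum_c\tilde g_c(\sigma(c)),\qquad\text{where}\quad \tilde g_c(b)=y_{\mathrm{en}_c(b),\,\mathrm{st}_c(c)}(T_c).$$

*Step 3: the preceding arc.* Apply (4) to $\tilde g$. Outside thin turns we have $p_c(b)\le y_{cb}(T_c)$. It remains to bound
$$\mathbb E\sum_c\ \sum_{b\text{ available}}y_{cb}(T_c)\,\tilde g_c(b).$$
Let $O_s=\{c:T_c\le s\}$. Given $T_c=s$, the unrevealed set has the law of $O_s$ conditioned on $c\in O_s$. The last expectation therefore equals
$$\int_0^1\frac1s\,\mathbb E\sum_{c\in O_s}\ \sum_{b\in\sigma(O_s)}y_{cb}(s)\,y_{\mathrm{en}(b),\mathrm{st}(c)}(s)\,ds,$$
where the paths are formed by the arcs with tails outside $O_s$.

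The map $(c,b)\mapsto(\mathrm{en}(b),\mathrm{st}(c))$ is an involution of $O_s\times\sigma(O_s)$. By Cauchy–Schwarz, the double sum is at most the sum of $y_{cb}(s)^2$ over this set. Given $\sigma$, a pair $(c,b)$ belongs to the set with probability $s$ if $b=\sigma(c)$, and with probability $s^2$ otherwise. We obtain the bound
$$\int_0^1\Big(\mathbb E\sum_cy_{c\sigma(c)}(s)^2+s\sum_{c,b}y_{cb}(s)^2\Big)ds\le8\|P\|^2+16\sum_{c,b}P_{cb}^2\Big(\frac12+\ln\frac1{P_{cb}}\Big).$$
This is $O(\Delta)$ by (2). ∎

**Lemma A.7.** *Fix $w\in B$, and put $\varphi(K)=\ln\Xi_K(w)$. Every random feasible $K$ satisfies*
$$\varphi(J)\ge\mathbb E\varphi(K)-O\big(qL^3+L\,\|\mathbb EK-J\|\big).$$

*Proof.* By Lemma A.1(i), $\varphi$ is $C_2L$-Lipschitz on the feasible vectors, for an absolute constant $C_2$. Extend it to $\mathbb R^q$, with the same Lipschitz constant, by
$$\varphi(y)=\max_{K\text{ feasible}}\{\varphi(K)-C_2L\|y-K\|\}.$$

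Let $K,K'$ be feasible, and apply Lemma A.2 with $i=N/2$ to all pairs of matchings with these JCMs. There are at most $(m+1)^q$ feasible vectors. So (b)–(d) give a feasible $K''$, within $O(qL)$ of $(K+K')/2$, such that $\varphi(K)+\varphi(K')\le2\varphi(K'')+O(qL^2)$. Taking $K,K'$ to attain the maxima for $y,y'$ gives
$$\varphi\Big(\frac{y+y'}2\Big)\ge\frac{\varphi(y)+\varphi(y')}2-O(qL^2)\qquad\text{for all }y,y'\in\mathbb R^q.$$

Let $\bar K$ be the average of $2^j$ independent copies of $K$, where $j=\lceil\log_2(qm^2)\rceil=O(L)$. Iterating the midpoint inequality gives $\mathbb E\varphi(\bar K)\ge\mathbb E\varphi(K)-O(qL^3)$. Moreover, $\mathbb E\|\bar K-\mathbb EK\|\le\sqrt q\,m\,2^{-j/2}\le1$. The Lipschitz property finishes the proof. ∎

*Proof of Lemma 4.5.* Let $P\in\mathcal P$, and take $\sigma$ from Fact 3. By Lemma A.6, its expected number of cycles is $O(k^2L^2)$.

Traverse each cycle from its least stub, assigning its arcs alternately to $M$ and $M'$. Discard the last arc of each odd cycle. Each odd cycle leaves one stub uncovered in each of $M$ and $M'$, so complete both to matchings by a fixed rule.

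The permutation can be recovered from $M$, $M'$, and the list of discarded arcs. The list identifies the added edges, and each remaining component is oriented by leaving its least stub along $M$. The entropy of the list is $O(k^2L^3)$.

Let $M^*$ equal $M$ or $M'$ with equal probability, and put $K=J(M^*)$. The expected number of discarded or added edges is $O(k^2L^2)$, and each has $|\ln\gamma_{ab}|=O(L)$. Hence $\|\mathbb EK-J\|=O(k^2L^2)$, and
$$\mathsf H(M^*)+\mathbb E\ln\gamma(M^*)\ge\frac12\Big(\mathsf H(\sigma)+\sum_{a,b}P_{ab}\ln\gamma_{ab}\Big)-O(k^2L^3)\ge F(P,w)-O(k^2L^3).$$

Conditioning on $K$ and applying the Gibbs variational principle shows that the left side is at most $\mathsf H(K)+\mathbb E\varphi(K)$. Since $\mathsf H(K)\le qL$, Lemma A.7 gives $\ln\Xi(w)\ge F(P,w)-O(k^2L^3)$. Maximize over $P$. ∎

#### The Poincaré inequality

*Proof of Proposition 4.6.* Let $\varrho(w)=c_0e^{-\sum w_e}\Xi(w)$ be the density of $w$, and put $\psi(w)=c_0e^{-\sum w_e+F^*(w)}$. The function $\psi$ is log-concave. By Lemmas 4.4 and 4.5, there is $Q_1=\exp(O(k^2L^3))$ such that $\varrho\le Q_1\psi$ on $B^\circ$ and $\psi\le Q_1\varrho$ on $B$.

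Let $g(w)=\mathbb E[f(G)\mid w]$. Differentiating gives $\partial g/\partial w_e=\operatorname{Cov}(f,x_e\mid w)/w_e$. Since $\sum_ex_e^2\le m^2$, we have $|\nabla g|^2\le m^{62}\operatorname{Var}(f\mid w)$ on $B$. The box has diameter $m^{O(1)}$, so Fact 2 provides a constant $c$ with
$$\int_{B^\circ}(g-c)^2\varrho\le Q_1\int_B(g-c)^2\psi\le m^{O(1)}Q_1^2\int_B\operatorname{Var}(f\mid w)\,\varrho .$$
Finally, $\mathbb E[(f-c)^2\mid w]=\operatorname{Var}(f\mid w)+(g-c)^2$, and Lemma 4.3 gives
$$\int_B\operatorname{Var}(f\mid w)\,\varrho\le e^{O(k^2L^2)}\,\mathbb E\,\Gamma_f(G)=e^{O(k^2L^2)}\,\mathcal D(f).\qquad∎$$

*Proof of Theorem 4.1.* Fix an instance $\mathcal Z$. For a nonempty set $A\subseteq\mathcal Z$, let $f_A$ be the mean of $f$ on $A$, and put
$$\mathsf V(A)=\sum_{G\in A}(f(G)-f_A)^2,\qquad \mathsf D(A)=\sum_{G,G'\in A,\ G\sim G'}(f(G)-f(G'))^2 .$$
Both quantities are monotone in $A$. We must bound $\mathsf V(\mathcal Z)$ in terms of $\mathsf D(\mathcal Z)$.

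Let $\mathcal Z_{e,l}=\{G\in\mathcal Z:x_e\ge l\}$. Empty sets are omitted from all sums below. Deleting $l$ copies of $e$ identifies $\mathcal Z_{e,l}$ with a smaller instance, and neighbors in that instance are neighbors in $\mathcal Z$.

*Step 1: each nonempty $\mathcal Z_{e,1}$ is large.* Write $e=uv$, and take any $M\in\mathcal M$. Some edge of $M$ has the colors of $e$. Two transpositions within colors move its ends to distinct stubs of $u$ and $v$. So every multigraph is within two JDESs of $\mathcal Z_{e,1}$, and $|\mathcal Z_{e,1}|\ge m^{-4}|\mathcal Z|$.

*Step 2: large sets have similar means.* Let $|A|\ge m^{-4}|\mathcal Z|$, let $\mathcal E$ be the event $w\in B^\circ$, and take $c$ from Proposition 4.6. Then $\Pr(A\cap\mathcal E)\ge m^{-4}/2$, and
$$(f_A-c)\Pr(A\cap\mathcal E)=\mathbb E[(f-c)\mathbf 1_{A\cap\mathcal E}]+\mathbb E[(f-f_A)\mathbf 1_{A\setminus\mathcal E}].$$
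By Cauchy–Schwarz,
$$|f_A-c|\le2m^4\big(\sqrt{Q\,\mathcal D(f)}+\sqrt{\delta\operatorname{Var}f}\big).$$
Using this for both $A$ and $\mathcal Z$ gives
$$|A|\,(f_A-f_{\mathcal Z})^2\le\eta,\qquad\text{where}\quad\eta=32m^8\big(Q\,\mathsf D(\mathcal Z)+\delta\,\mathsf V(\mathcal Z)\big).$$

Apply Steps 1 and 2 within the instance $\mathcal Z_{e,l-1}$. By monotonicity of $\mathsf V$ and $\mathsf D$, we get $|\mathcal Z_{e,l}|(f_{\mathcal Z_{e,l}}-f_{\mathcal Z_{e,l-1}})^2\le\eta$. The sets decrease with $l$, so telescoping and Cauchy–Schwarz give $|\mathcal Z_{e,l}|(f_{\mathcal Z_{e,l}}-f_{\mathcal Z})^2\le m^2\eta$. There are at most $3m^3$ pairs $(e,l)$ with $1\le l\le m$, and therefore
$$\sum_{e,\,l\ge1}|\mathcal Z_{e,l}|\,(f_{\mathcal Z_{e,l}}-f_{\mathcal Z})^2\le96m^{13}\big(Q\,\mathsf D(\mathcal Z)+\delta\,\mathsf V(\mathcal Z)\big).\tag{6}$$

*Step 3: induction.* Suppose that $\mathsf V\le\alpha_{j-1}\mathsf D$ for all instances with fewer than $j$ edges, starting from $\alpha_0=0$. Let $\mathcal Z$ have $j$ edges. Each $G\in\mathcal Z$ lies in exactly $j$ of the sets $\mathcal Z_{e,l}$ with $l\ge1$. Hence
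$$j\,\mathsf V(\mathcal Z)=\sum_{e,\,l\ge1}\mathsf V(\mathcal Z_{e,l})+\sum_{e,\,l\ge1}|\mathcal Z_{e,l}|\,(f_{\mathcal Z_{e,l}}-f_{\mathcal Z})^2,\qquad \sum_{e,\,l\ge1}\mathsf D(\mathcal Z_{e,l})\le j\,\mathsf D(\mathcal Z).$$
Since $96m^{13}\delta\le1/(2m)$, the induction hypothesis and (6) allow us to take
$$\alpha_j=\frac{\alpha_{j-1}+96m^{13}Q}{1-1/(2m)} .$$
Thus $\alpha_m\le192m^{14}Q=\exp(O(k^2L^3))$. ∎

*Proof of Corollary 4.2.* Let $\tau$ be the transition matrix of either lazy chain. For neighbors $G\sim G'$, the Metropolis–Hastings rule gives $\pi(G)\tau(G,G')\ge\min\pi/(2km^2)$. The Dirichlet form of the chain is therefore at least $|\mathcal Z|\min\pi\cdot\mathcal D(f)/(4km^2)$.

Also, $\operatorname{Var}_\pi f\le|\mathcal Z|\max\pi\cdot\operatorname{Var}f$. By Theorem 4.1, the inverse spectral gap is at most $4km^2r\exp(Ck^2L^3)$.

The mixing time of a lazy reversible chain is at most the inverse gap times $\ln(1/(\varepsilon\min\pi))$, rounded up [18, Chapter 12]. Finally, $\min\pi\ge1/(r|\mathcal Z|)$ and $|\mathcal Z|\le(2m)^m$, which gives the stated bound. ∎
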